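\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FR}{\mathrm{FR}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\SMK}{\mathcal{S}_{M,K}}
\newcommand{\Pmix}{P^{\mathrm{mix}}}

\begin{document}
\title{\LARGE Meritocratic Fairness Regret via a Potential Function:
A Short Proof for Budgeted Combinatorial Bandits with Full-Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We consider a learner that queries sets of at most $K$ out of $M$ arms, sees one noisy reward per query, and must expose each arm in proportion to its unknown $K$-Shapley value. Sharma, Jain, and Dhamal proved that their algorithm IW-KSVFair has fairness regret $\tilde O(T^{2/3})$ after $T$ queries. We give a short, elementary proof of this theorem for the same algorithm under the same assumptions. A one-step inequality for a potential function replaces Freedman's inequality, the union bound, the failure event, and the counting sums of the original analysis. The result is also stronger: if every merit is at least $\epsilon$, the regret is at most $24(KMT)^{2/3}/\epsilon$. This bound has no logarithmic factor, so it meets the known $\Omega(T^{2/3})$ lower bound up to a factor independent of $T$.
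\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}}

\IEEEPARstart{A}{platform} that seeds a campaign with a few users can measure how far the campaign spreads, but not how much each user added to it. Repeated decisions of this kind form a budgeted combinatorial multi-armed bandit with full-bandit feedback (BCMAB-FBF). If the platform cares only about reward, a few users receive all the exposure. Meritocratic fairness~\cite{wang2021} asks instead that exposure be proportional to merit.

Sharma, Jain, and Dhamal~\cite{sjd} brought this requirement to BCMAB-FBF. They measure merit by the $K$-Shapley value, a form of the Shapley value~\cite{shapley} that respects the budget, and they learn it with an importance-weighted algorithm, IW-KSVFair. Their main theorem~\cite[Theorem~4]{sjd} bounds its expected fairness regret by
\begin{equation}\label{eq:old}
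\tilde O\Big(\frac{C}{\epsilon}(KMT)^{2/3}
+\frac{C}{\epsilon}M^{4/3}K^{1/3}T^{1/3}\Big).
\end{equation}
Here $\epsilon$ is a lower bound on the merits, and $C\in[1,K]$ measures how far the estimated selection probabilities exceed one before they are projected.

The difficulty is that the number of samples of an arm depends on the errors in its earlier samples. The proof in~\cite{sjd}, the only one we know of, deals with this by confidence intervals that hold for all arms and all sample counts at once. Expected regret needs less, because it involves only the \emph{sum} of the errors. We attach a potential to each arm and show that a new sample raises it, in expectation, by at least the current error. The sum then telescopes. Our contributions are as follows.
\begin{itemize}
\item We prove the regret theorem for IW-KSVFair from first principles. The only fact used about the samples is their conditional mean and second moment.
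\item The proof yields $24(KMT)^{2/3}/\epsilon$, which removes the logarithms, the factor $C$, and the second term from~\eqref{eq:old}.
\item For completeness, we include a compact version of the lower bound of~\cite{sjd}. The two bounds show that the minimax rate is $\Theta(T^{2/3})$ for fixed $1<K<M$ and fixed small $\epsilon$.
\end{itemize}

\section{Related Work}

\noindent\textbf{Meritocratic Fairness in Bandits.}~
Wang et al.~\cite{wang2021} obtained fairness regret $\tilde O(\sqrt{T})$ with one arm per round, and Chen et al.~\cite{chen2024} treated combinatorial semi-bandits with delays. The plan of bounding the policy error by estimation errors weighted with selection probabilities goes back to~\cite{wang2021}. It is followed in~\cite{sjd} and here. From~\cite{sjd} we also keep the importance-weight computation, the estimate for normalized merits, the treatment of prefix queries, and the closing Cauchy--Schwarz step. Each takes a few lines and is proved below.
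\\[-0.5em]

\noindent\textbf{Adaptively Sampled Means.}~
The confidence intervals in~\cite{sjd} come from Freedman's inequality~\cite{freedman}. Shin, Ramdas, and Rinaldo~\cite{shin} study the risk of a sample mean at a single random time. They show that the squared error multiplied by the sample count can have arbitrarily large expectation, owing to the law of the iterated logarithm. We need no logarithmic correction because we sum over the samples.
\\[-0.5em]

\noindent\textbf{Martingale Potentials.}~
Proving a martingale inequality through a one-step inequality for a special function is Burkholder's method; see~\cite{osekowski}, and~\cite{foster} for its use in online learning. Our function $5y-x^2/y$ is adapted from $2y-x^2/y$, the classical function behind the sharp comparison of a martingale with its conditional square function in $L^1$~\cite{gwang,osekowski}. We enlarge the coefficient and use the resulting drift to pay for the estimation error.

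\section{Preliminaries and Problem Statement}

The model is that of~\cite{sjd}. The arms are $[M]=\{1,\dots,M\}$ and the budget is $K\in[M]$. An unknown valuation assigns $V(S)\in[0,1]$ to each set with $|S|\le K$. A query to $S$ returns a fresh independent reward $\hat V(S)\in[0,1]$ with mean $V(S)$. We set $V(\emptyset)=\hat V(\emptyset)=0$.

\subsection{$K$-Shapley Value}

Let $S$ be a $K$-set containing $a$. Order $S$ uniformly at random, let $B$ be the set of predecessors of $a$, and put $\psi_a(S)=\E[V(B\cup\{a\})-V(B)]$. The $K$-Shapley value of $a$, written $\phi_a^K$ in~\cite{sjd}, is
\[
\phi_a=\binom{M-1}{K-1}^{-1}\sum_{S\ni a,\ |S|=K}\psi_a(S).
\]
We will not need its axiomatic characterization.

\subsection{Meritocratic Fairness}

Let $\SMK=\{p\in[0,1]^M:\sum_a p(a)=K\}$, and define the fair policy by $\pi^*(a)=K\phi_a/\sum_b\phi_b$. As in~\cite{sjd}, we assume throughout that $\pi^*\in\SMK$.

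A learner updates its policy from time to time. A policy fixes the joint law of the queries up to the next update, so any use of a new reward counts as an update.

\begin{definition}[\textbf{Query-Normalized Fairness Regret}~\cite{sjd}]
Let $A_s$ be the $s$-th query and $r_s=|A_s|\ge1$. Let $p_s(a)$ be the probability that $a\in A_s$, given $r_s$ and the history at the latest policy update. Then
\[
\FR_T=\E\sum_{s=1}^T\Big\|\frac{K}{r_s}\,p_s-\pi^*\Big\|_1 .
\]
\end{definition}

Both vectors inside the norm are nonnegative and have total mass $K$. Hence no query costs more than $2K$.

\subsection{Lower Bound on Fairness Regret}

The following is an explicit form of~\cite[Theorem~2]{sjd}. It is not used in the proof of the upper bound.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $1<K<M$ and $\zeta=\frac{K-1}{4K(M-1)}$. For every algorithm and every $T\ge1$, there is a monotone submodular valuation with $\pi^*\in\SMK$ and all $\phi_a\ge\zeta$ on which, with Bernoulli rewards, $\FR_T\ge\frac{\zeta}{2K}T^{2/3}$.
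\end{theorem}

\noindent\textit{Proof sketch.}
We follow the two-instance argument of~\cite{sjd}. In one instance the fair policy always selects arm~$1$, while only $K$-sets without arm~$1$ can tell the instances apart. We perturb all such sets instead of a single one, which keeps the other arms symmetric. Appendix~A has the details.

\section{Proposed Approach}

We leave the algorithm of~\cite{sjd} unchanged, and refer to that paper for experiments.

\begin{algorithm}[t]
\caption{\textbf{IW-KSVFair}~\cite{sjd}}\label{alg}
\KwIn{$T,M,K$, and $\epsilon,\eta\in(0,1]$}
\For{$t=1$ \KwTo $n=\lfloor T/K\rfloor$}{
$\bar\phi_{t,a}\gets$ average of the samples of arm $a$ so far, or $0$ if there are none\;
$\hat\phi_{t,a}\gets\min\{\max\{\bar\phi_{t,a},\epsilon\},1\}$\;
$\tilde\pi_t(a)\gets K\hat\phi_{t,a}/\sum_b\hat\phi_{t,b}$\;
$\pi_t\gets$ any $\ell_1$-nearest point of $\SMK$ to $\tilde\pi_t$\;
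$P_t\gets$ any law on $K$-sets with marginals $\pi_t$\;
$\Pmix_t(S)\gets(1-\eta)P_t(S)+\eta/\binom MK$\;
$q_t(a)\gets(1-\eta)\pi_t(a)+\eta K/M$\;
Draw $S_t\sim\Pmix_t$, order it uniformly at random, and query its $K$ nonempty prefixes\;
\ForEach{$a\in S_t$, with predecessor set $B$}{
$w_t(a,S_t)\gets q_t(a)\big/\big(\binom{M-1}{K-1}\Pmix_t(S_t)\big)$\;
Record the sample $Z_t(a)\gets w_t(a,S_t)\big(\hat V(B\cup\{a\})-\hat V(B)\big)$\;
}}
Draw the last $T-Kn$ queries from $\Pmix_n$ (uniformly if $n=0$)\;
\end{algorithm}

\subsection{IW-KSVFair: Analysis by a Potential Function}

Algorithm~\ref{alg} works in rounds of $K$ queries. We write $\Hist_{t-1}$ for the history before $S_t$ is drawn, including the choices of $\pi_t$ and $P_t$. Thus $q_t(a)=\PP(a\in S_t\mid\Hist_{t-1})$. Let $N_{t,a}$ be the number of samples of arm $a$ before round $t$, and put
\[
e_{t,a}=|\hat\phi_{t,a}-\phi_a|,\qquad W=\frac{M}{K\eta}\ge1 .
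\]

\begin{theorem}[IW-KSVFair Fairness Regret]\label{thm:main}
Suppose that $\phi_a\in[\epsilon,1]$ for every arm. For all $T\ge1$ and $\eta\in(0,1]$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\FR_T\le\frac{20M}{\epsilon}\sqrt{\frac{KT}{\eta}}+2\eta KT+2K\min\{K,T\}.
\end{equation}
Let $\eta_0=M^{2/3}/(KT)^{1/3}$. Any $\eta=\Theta(\eta_0)$ gives $\FR_T=O((KMT)^{2/3}/\epsilon)$, and $\eta=\min\{1,\eta_0\}$ gives
\[
\FR_T\le\frac{24}{\epsilon}\,(KMT)^{2/3}.
\]
\end{theorem}

Since $C\ge1$, Theorem~\ref{thm:main} implies~\eqref{eq:old}.

\smallskip
\noindent\textit{Proof sketch.}
A sample of arm $a$ has conditional mean $\phi_a$ and second moment at most $W$. Each query of round $t$ costs at most $\frac4\epsilon\sum_aq_t(a)e_{t,a}+2\eta K$. If an arm has $N$ samples whose deviations from $\phi_a$ sum to $X$, give it the potential
\[
G=5\sqrt{WN}-\frac{X^2}{\sqrt{WN}} .
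\]
In round $t$ this grows by at least $q_t(a)e_{t,a}$ in expectation. The potentials start at zero and their total never exceeds $5\sqrt{WMT}$, which gives~\eqref{eq:main}. The complete proof is in Appendix~B.

\smallskip
The factor $C$ enters~\cite{sjd} through the inequality $\tilde\pi_t\le C\pi_t$, which is proved there by solving the projection problem. We use only that every $q_t(a)$ is at least $K\epsilon/\sum_b\hat\phi_{t,b}$, and this follows from one exchange of mass.

\section{Conclusion}

The fairness regret bound for IW-KSVFair follows from a second-moment estimate and a telescoping sum, and this route determines its dependence on $T$ exactly. Appendix~C shows that the proof also tolerates inexact marginals of $P_t$, a question raised in~\cite{sjd}, and that another choice of $\eta$ saves a factor $(M/K)^{1/3}$. We have not determined the optimal dependence on $M$, $K$, and $\epsilon$.

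\begin{thebibliography}{10}
\bibitem{wang2021} L.~Wang, Y.~Bai, W.~Sun, and T.~Joachims, ``Fairness of exposure in stochastic bandits,'' in \emph{Proc. ICML}, 2021, arXiv:2103.02735.
\bibitem{sjd} S.~Sharma, S.~Jain, and S.~Dhamal, ``Meritocratic fairness via $K$-Shapley values in budgeted combinatorial bandits with full-bandit feedback,'' arXiv:2605.00762, 2026.
\bibitem{shapley} L.~S. Shapley, ``A value for $n$-person games,'' in \emph{Contributions to the Theory of Games II}. Princeton University Press, 1953, pp.~307--317.
\bibitem{chen2024} Z.~Chen, K.~Cai, Z.~Chen, J.~Zhang, and J.~C.~S. Lui, ``Merit-based fair combinatorial semi-bandit with unrestricted feedback delays,'' in \emph{Proc. ECAI}, 2024, arXiv:2407.15439.
\bibitem{freedman} D.~A. Freedman, ``On tail probabilities for martingales,'' \emph{Ann. Probab.}, vol.~3, no.~1, pp.~100--118, 1975.
\bibitem{shin} J.~Shin, A.~Ramdas, and A.~Rinaldo, ``On the bias, risk and consistency of sample means in multi-armed bandits,'' arXiv:1902.00746, 2019.
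\bibitem{osekowski} A.~Os\c{e}kowski, \emph{Sharp Martingale and Semimartingale Inequalities}. Birkh\"auser, 2012.
\bibitem{foster} D.~J. Foster, A.~Rakhlin, and K.~Sridharan, ``Online learning: Sufficient statistics and the Burkholder method,'' in \emph{Proc. COLT}, 2018, arXiv:1803.07617.
\bibitem{gwang} G.~Wang, ``Sharp inequalities for the conditional square function of a martingale,'' \emph{Ann. Probab.}, vol.~19, no.~4, pp.~1679--1688, 1991.
\bibitem{ls} T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\onecolumn
\section*{Appendix}

\section*{A. Proof of Lower Bound}

We use three standard facts; see~\cite[Chapters 14 and 15]{ls}. Let $\PP_0,\PP_1$ be the laws of the transcript of one algorithm on two instances. First, $\mathrm{KL}(\PP_0,\PP_1)$ is the sum over sets $S$ of the $\PP_0$-expected number of queries to $S$ times the divergence between the two reward laws of $S$. Second, the Bernoulli divergence satisfies $\mathrm{kl}(\mu_0,\mu_1)\le(\mu_0-\mu_1)^2/(\mu_1(1-\mu_1))$. Third, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker's inequality).

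\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{The instances.}~
Let $\mathcal B$ be the family of $K$-sets that omit arm~$1$. In the game $\mathbf 1_{\mathcal B}$, arm~$1$ has $K$-Shapley value $0$. Any other arm contributes exactly when it comes last in a set without arm~$1$, so its value is $\rho=\frac1K\cdot\frac{M-K}{M-1}$. Put $\delta=\zeta T^{-1/3}$ and
\[
V_1(S)=\tfrac1{4K}\mathbf 1\{1\in S\}+(\zeta+\rho\delta)\,|S\setminus\{1\}|,
\qquad V_0=V_1-\delta\,\mathbf 1_{\mathcal B}.
\]
The valuation $V_1$ is additive with weights in $[\zeta,\frac1{2K}]$. Passing to $V_0$ lowers only marginal gains that complete a $K$-set, and by at most $\delta\le\zeta$. So both valuations are monotone and submodular on the feasible sets, with values in $[0,\frac12]$.

Arm~$1$ has merit $\frac1{4K}$ in both instances. Every other arm has merit $\zeta$ under $V_0$ and $\zeta+\rho\delta$ under $V_1$. The total merits are $\frac14$ and $\frac14+(M-K)\delta/K$. Hence
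\[
\pi_0^*(1)=1,\qquad
d:=1-\pi_1^*(1)\ge1-\frac1{1+4\delta/K}\ge\frac{2\delta}{K}.
\]
Both fair policies lie in $\SMK$, because the other $M-1\ge K$ arms share equally a mass of at most $K$.

\smallskip\noindent\textbf{Testing.}~
Let $F_i$ be the regret on $V_i$, and let $x_s=Kp_s(1)/r_s$, which is the same function of the transcript in both instances. Then $F_i\ge\E_i\sum_s|x_s-\pi_i^*(1)|$. Integrating $|x_s-\pi_0^*(1)|+|x_s-\pi_1^*(1)|\ge d$ against $\min\{\PP_0,\PP_1\}$ gives
\[
F_0+F_1\ge Td\,\big(1-\mathrm{TV}(\PP_0,\PP_1)\big).
\]
Also $\PP_0(A_s\in\mathcal B)=\E_0[\mathbf 1\{r_s=K\}(1-x_s)]$, so under $V_0$ the expected number of queries in $\mathcal B$ is at most $F_0$. On $\mathcal B$ we have $V_1(1-V_1)\ge K\zeta/2\ge\zeta$. Therefore $\mathrm{KL}(\PP_0,\PP_1)\le\delta^2F_0/\zeta=\zeta T^{-2/3}F_0$.

If $F_0\ge T^{2/3}$, we are done. Otherwise $\mathrm{KL}\le\zeta\le\frac12$, so $\mathrm{TV}\le\frac12$ and $F_0+F_1\ge T\delta/K=\zeta T^{2/3}/K$.
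\end{proof}

\section*{B. Regret Proof of IW-KSVFair}

We work under the assumptions of Theorem~\ref{thm:main}. All random variables below are bounded.

\begin{lemma}\label{lem:sample}
Given $\Hist_{t-1}$ and $a\in S_t$, the sample $Z_t(a)$ has mean $\phi_a$ and second moment at most $W$.
\end{lemma}

\begin{proof}
Let $m=\binom{M-1}{K-1}$. Under this conditioning, each of the $m$ possible sets $S\ni a$ has probability $\Pmix_t(S)/q_t(a)=1/(m\,w_t(a,S))$. Given also $S_t=S$, the observed reward difference lies in $[-1,1]$ and has mean $\psi_a(S)$. So $Z_t(a)$ has mean $\frac1m\sum_{S\ni a}\psi_a(S)=\phi_a$ and second moment at most $\frac1m\sum_{S\ni a}w_t(a,S)$. Finally, $\Pmix_t(S)\ge\eta/\binom MK$ gives $w_t(a,S)\le q_t(a)\frac{M}{K\eta}\le W$.
\end{proof}

\begin{lemma}\label{lem:policy}
In every round, $\displaystyle\|q_t-\pi^*\|_1\le\frac4\epsilon\sum_aq_t(a)\,e_{t,a}+2\eta K$.
\end{lemma}

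\begin{proof}
Drop the index $t$ and put $\lambda=K/\sum_b\hat\phi_b$, so that $\tilde\pi=\lambda\hat\phi$ and $\|\tilde\pi-\lambda\phi\|_1=\lambda\sum_ae_a$. The positive vectors $\lambda\phi$ and $\pi^*$ are proportional, so their distance is the difference of their masses:
$\|\lambda\phi-\pi^*\|_1=\lambda|\sum_a(\phi_a-\hat\phi_a)|\le\lambda\sum_ae_a$.
Since $\pi$ is at least as close to $\tilde\pi$ as $\pi^*\in\SMK$ is,
\[
\|q-\pi^*\|_1\le\|q-\pi\|_1+2\|\tilde\pi-\pi^*\|_1\le2\eta K+4\lambda\sum_ae_a .
\]
It remains to show that $q(a)\ge\epsilon\lambda$. Clipping gives $\tilde\pi(a)\ge\epsilon\lambda$ and $K/M\ge\epsilon\lambda$. Suppose that $\pi(a)<\epsilon\lambda$. Then $\pi(a)<\min\{1,\tilde\pi(a)\}$, and because $\pi$ and $\tilde\pi$ have equal mass, some $b$ has $\pi(b)>\tilde\pi(b)$. Moving a little mass from $b$ to $a$ keeps $\pi$ in $\SMK$ and brings it closer to $\tilde\pi$, a contradiction. So $\pi(a)\ge\epsilon\lambda$, and $q(a)$ is a convex combination of $\pi(a)$ and $K/M$.
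\end{proof}

\begin{lemma}\label{lem:potential}
For every arm $a$, $\displaystyle\ \E\sum_{t=1}^nq_t(a)\,e_{t,a}\le5\,\E\sqrt{WN_{n+1,a}}$.
\end{lemma}

\begin{proof}
Drop the subscript $a$. Let $X_t=N_t(\bar\phi_t-\phi)$ be the sum of the centered samples before round $t$, and let
\[
G_t=5\sqrt{WN_t}-\frac{X_t^2}{\sqrt{WN_t}} .
\]
When $N_t=0$ we have $X_t=0$, and we read $0/0$ as $0$. Clipping to an interval that contains $\phi$ cannot increase the error, so $N_te_t\le|X_t|$. Adding $e_t\le1$ gives
\begin{equation}\label{eq:clip}
(N_t+1)\,e_t\le1+|X_t| .
\end{equation}
Fix $t$, and put $y=\sqrt{WN_t}$ and $u=\sqrt{W(N_t+1)}\ge1$. Then
\[
u-y=\frac{W}{u+y}\ge\frac W{2u},\qquad
\frac{X_t^2}{y}-\frac{X_t^2}{u}\ge\frac{(u-y)X_t^2}{u^2}\ge\frac{WX_t^2}{2u^3}.
\]
Given $\Hist_{t-1}$ and $a\in S_t$, the count rises by one, and by Lemma~\ref{lem:sample} the new sum $X_{t+1}=X_t+Z_t(a)-\phi$ has second moment at most $X_t^2+W$. Hence
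\begin{align*}
\E[G_{t+1}-G_t\mid\Hist_{t-1},\,a\in S_t]
&\ge5(u-y)-\frac Wu+\frac{X_t^2}{y}-\frac{X_t^2}{u}
\ \ge\ \frac{3W}{2u}+\frac{WX_t^2}{2u^3}\\
&=\frac1{N_t+1}\Big(u+\frac{u^2+X_t^2}{2u}\Big)
\ \ge\ \frac{1+|X_t|}{N_t+1}\ \ge\ e_t .
\end{align*}
The second line uses $W/u^2=1/(N_t+1)$, then $u\ge1$ and $u^2+X_t^2\ge2u|X_t|$, and then~\eqref{eq:clip}. If $a\notin S_t$, the potential does not change. Therefore $\E[G_{t+1}-G_t]\ge\E[q_t(a)e_t]$. Sum over $t$, and use $G_1=0$ and $G_{n+1}\le5\sqrt{WN_{n+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\Hist_{t-1}$, the prefix of length $r$ in round $t$ contains $a$ with probability $\frac rKq_t(a)$. So each of the $K$ queries of that round costs exactly $\|q_t-\pi^*\|_1$. The $T-Kn\le\min\{K,T\}$ leftover queries cost at most $2K$ each. Since $\sum_aN_{n+1,a}=Kn\le T$, the Cauchy--Schwarz inequality gives $\sum_a\sqrt{N_{n+1,a}}\le\sqrt{MT}$. Lemmas~\ref{lem:policy} and~\ref{lem:potential} now yield
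\begin{equation}\label{eq:W}
\FR_T\le\frac{20K}{\epsilon}\sqrt{WMT}+2\eta KT+2K\min\{K,T\},
\end{equation}
which is~\eqref{eq:main}. For $\eta=c\eta_0\le1$, we use $\min\{K,T\}\le K^{1/3}T^{2/3}$ and $K\le M$ to get
\[
\FR_T\le\Big(\frac{20}{\epsilon\sqrt c}+2c+2\Big)(KMT)^{2/3}.
\]
This proves the claim for $\eta=\Theta(\eta_0)$, and $c=1$ gives the constant $24/\epsilon$. If $\eta_0>1$, then $KT<M^2$, and the trivial bound $2KT$ is already below $2(KMT)^{2/3}$.
\end{proof}

\section*{C. Two Extensions}

\noindent\textbf{Approximate set distributions.}~
Suppose that the marginals of $P_t$ are only within $\ell_1$ distance $\xi$ of $\pi_t$. Suppose also that the weights are computed from the law $\Pmix_t$ actually sampled and its true marginals $q'_t$. Lemmas~\ref{lem:sample} and~\ref{lem:potential} then hold with $q'_t$ in place of $q_t$, with the same proofs. Since $\|q'_t-q_t\|_1\le\xi$ and $e_{t,a}\le1$, Lemma~\ref{lem:policy} holds for $q'_t$ with an extra term $\xi+4\xi/\epsilon$. The bound~\eqref{eq:main} therefore grows by at most $5\xi T/\epsilon$, and accuracy $\xi=O(T^{-1/3})$ preserves the rate.
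\\[-0.5em]

\noindent\textbf{Another mixing parameter.}~
We always have $q_t(a)\le K/(M\epsilon)$. This is trivial if $K/(M\epsilon)\ge1$. Otherwise $\tilde\pi_t(a)\le K/(M\epsilon)<1$ for all $a$, so $\pi_t=\tilde\pi_t$, and the claim follows. The last line of the proof of Lemma~\ref{lem:sample} then gives $w_t\le1/(\epsilon\eta)$. So Lemma~\ref{lem:potential} and~\eqref{eq:W} also hold with $W=1/(\epsilon\eta)\ge1$. Take $\eta=\min\{1,(M/T)^{1/3}/\epsilon\}$, and use the trivial bound $2KT$ when $\eta=1$. This gives
\[
\FR_T\le\frac{24}{\epsilon}\,KM^{1/3}T^{2/3}.
\]

\end{document}
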